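# SHARP AND HORIZON-UNIFORM ERROR BOUNDS FOR STATE-WISE TRACE COMPRESSION IN MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A population of $N$ agents can evaluate a policy in one forward pass by keeping one Dutch trace per agent or, as in DoubleSWEET, one per state. The two critics are known to differ by $O(N^{-1/2})$, with a constant that is exponential in the horizon $T$ and grows with the number of states. We determine the optimal order of this constant under an explicit step-size condition. For $\gamma\lambda\ge1/2$, the worst-case mean squared gap is $\Theta(\alpha^2H^2\bar HT/N)$, where $\alpha$ is the step size, $H=\sum_{k<T}(\gamma\lambda)^k$, and $\bar H=\min\{(1-\gamma)^{-1},H(1+\alpha T)\}$. The upper bound is independent of the number of states and the feature dimension. It needs no mixing, and it allows common noise and discontinuous dependence on the population. For $\gamma<1$, the time-averaged value gap is $O(N^{-1/2})$ uniformly in $T$, and so is the parameter gap if the features are persistently exciting. We also bound the distance to the mean-field critic by a polynomial multiple of the population error bound.

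## 1 INTRODUCTION

Policy evaluation in an evolutive mean-field game (MFG) usually treats a previously generated population flow as a fixed environment. For systems in which that flow cannot be replayed, Anonymous (2026), called the *source paper* below, gives two online evaluators. Private Population Dutch runs true online TD(λ) (van Seijen & Sutton, 2014) with a trace for every agent. DoubleSWEET replaces these by state-wise expected traces (van Hasselt et al., 2021), so that its memory is independent of $N$ and $T$.

Theorem 3 of the source paper bounds the pairwise distances between these two critics and the mean-field critic by $C_{\mathrm{learner},T}/\sqrt N$. With $S$ states and unit feature bound, its constant contains the factor $S(1+2\alpha H)^{T-1}$, even for the two finite-population critics (Eqs. D.118, D.158 and D.178 there). The guarantee therefore needs exponentially many agents on the long horizons that motivate the algorithm.

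Related analyses address other settings. Finite-time TD(λ) bounds (Bhandari et al., 2018; Srikant & Ying, 2019; Xie et al., 2025) and multi-agent speedups (Khodadadian et al., 2022) concern time-homogeneous chains without population interaction. Grünewälder & Obermayer (2011) condition Monte Carlo estimates on transition counts, and Cheikhi & Russo (2023) quantify the asymptotic benefit of pooling trajectories. Both study tabular batch estimators with independent trajectories. Del Moral et al. (2010) replace particle genealogies by a Markov path measure and obtain horizon-uniform bounds under mixing.

This leaves the following question: **how much does state-wise compression change the learned critic, as a function of all the problem parameters?** We answer it in two stages. First, we condition on the transition counts of the entire episode. This makes DoubleSWEET deterministic and leaves only uniformly random matchings between arrivals and departures. The underlying symmetry is classical (Diaconis & Freedman, 1980), and we exploit it through Hoeffding's (1951) variance calculation for permutation sums. Second, we prove an energy inequality for perturbed Dutch recursions. It builds on the potential-function analysis of Schapire & Warmuth (1996) and on the telescoping decomposition of noise used in stochastic approximation (Benveniste et al., 1990).

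The paper makes four contributions.

- **Relinking inequality.** Given the counts, the population average of any path functional has at most twice the variance of an average of independent paths from the empirical Markov chain (Theorem 1). This sharpens the source paper's credit-mass bound (Theorem 2).
- **Compression error.** Our main result bounds the critic gap with no exponential factor and no dependence on $S$ or the feature dimension (Theorem 3). It includes the horizon-uniform bounds.
- **Optimality.** Three-state models match the parameter bound simultaneously in $\alpha,\gamma,\lambda,T$ and $N$ when $\gamma\lambda\ge1/2$ (Theorem 4).
- **Mean-field comparison.** The only remaining exponential factor comes from instability of the population flow, and it is necessary (Theorem 5 and Remark 3).

## 2 PROBLEM SETUP

Agents $i=1,\dots,N$ have states $X_t^i$ in a set $\mathcal X$ of size $S$ at times $0\le t\le T$. Let $\mathcal F_t$ be generated by all states up to time $t$. Let $U_t^N$ and $\Gamma_t^N$ be the empirical laws of $X_t^i$ and $(X_{t-1}^i,X_t^i)$. Fix features $\phi_t:\mathcal X\to\mathbb R^d$, a step size $\alpha>0$, and $\gamma,\lambda\in[0,1]$. Put $\beta=\gamma\lambda$, $\chi_t=\mathbf 1_{\{t<T\}}$, and

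$$C_t^N=\sum_xU_t^N(x)\phi_t(x)\phi_t(x)^\top,\qquad A_t^N=I-\alpha C_t^N .$$

**The learners.** All critics start from a fixed $w_{-1}=w_0$. With rewards $r_t^N$, the private critic $w^D$ uses the traces $e_t^i=\phi_t(X_t^i)+\beta A_t^Ne_{t-1}^i$, $e_{-1}^i=0$, in the update

$$
\begin{aligned}
w_{t+1}&=w_t+\frac\alpha N\sum_i\delta_t^ie_t^i-\alpha C_t^N(w_t-w_{t-1}),\\
\delta_t^i&=r_t^N(X_t^i)+\gamma\chi_{t+1}w_t^\top\phi_{t+1}(X_{t+1}^i)-w_{t-1}^\top\phi_t(X_t^i).
\end{aligned}\tag{1}
$$

The DoubleSWEET critic $w^C$ replaces $e_t^i$ in (1) by $\widehat m_t(X_t^i)/U_t^N(X_t^i)$. Here $\widehat m_0=U_0^N\phi_0$ and

$$\widehat m_t(x)=U_t^N(x)\phi_t(x)+\beta A_t^N\sum_{y:\,U_{t-1}^N(y)>0}\Gamma_t^N(y,x)\frac{\widehat m_{t-1}(y)}{U_{t-1}^N(y)}.\tag{2}$$

**Assumptions.** With the convention $1/0=\infty$, define the trace length and the effective horizon by

$$H=\sum_{k=0}^{T-1}\beta^k,\qquad \bar H=\min\Big\{\frac1{1-\gamma},\,H(1+\alpha T)\Big\}\ge H.$$

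- **A1 (Anonymous interaction).** Let $\Xi$ be an arbitrary common-noise variable. Given $\Xi$ and $\mathcal F_t$, agents move independently according to a kernel $P_t^N$. Both $P_t^N$ and $r_t^N$ are measurable functions of $(\Xi,U_0^N,\Gamma_1^N,\dots,\Gamma_t^N)$. The initial states are arbitrary.
- **A2 (Boundedness).** $\|\phi_t(x)\|\le1$ and $|r_t^N(x)|\le B_r$.
- **A3 (Step size).** $\alpha^2H\bar H\le10^{-4}$.

The source paper's model satisfies A1. A feature bound $B_\phi$ reduces to A2 by passing to $\phi/B_\phi$, $B_\phi w$ and $\alpha B_\phi^2$. Assumption A3 holds for every $T$ if $\alpha\le0.01\sqrt{(1-\gamma)(1-\beta)}$. It holds for every $\gamma\le1$ if $\alpha\le0.005(H^2T)^{-1/3}$.

**Excitation level.** We use conditional excitation in the style of Guo (1994). Fix an integer $L\ge1$ with $\alpha L^2\le1$. Let $\mu_t^N=\lambda_{\min}\big(L^{-1}\sum_{s=t-L+1}^tC_s^N\big)$, omitting negative times. Let $\mu\in[0,1]$ satisfy

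$$\mathbb E[\mu_t^N\mid\mathcal F_{t-L}]\ge\mu\quad\text{a.s.},\qquad L\le t<T.\tag{3}$$

The choice $\mu=0$ is always allowed. Set

$$T_\mu=\min\Big\{T,\frac1{\alpha\mu H(1-\gamma)}\Big\},\qquad \mathcal E=\|w_0\|^2+\alpha H\bar HT_\mu B_r^2 .$$

Throughout, $\lesssim$ and $\gtrsim$ hide absolute numerical constants only.

## 3 METHODOLOGY

We write all the learners as one recursion driven by different path measures. We then compare the measures, and finally the critics.

### 3.1 BASE REPRESENTATION: THE DUTCH LEARNER OF A PATH MEASURE

Let $Q$ be a probability measure on paths $(X_0,\dots,X_T)$, and write $Q[F]$ for the integral of $F$. View $\phi_t=\phi_t(X_t)$ and $r_t=r_t(X_t)$ as path functions. The *$Q$-learner* is defined by $e_{-1}=0$ and

$$
\begin{gathered}
C_t=Q[\phi_t\phi_t^\top],\qquad A_t=I-\alpha C_t,\qquad e_t=\phi_t+\beta A_te_{t-1},\\
\delta_t=r_t+\gamma\chi_{t+1}w_t^\top\phi_{t+1}-w_{t-1}^\top\phi_t,\\
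w_{t+1}=w_t+\alpha Q[\delta_te_t]-\alpha C_t(w_t-w_{t-1}).
\end{gathered}\tag{4}
$$

Let $Q^D$ be the empirical measure of the $N$ paths. Let $Q^C$ be the Markov law with initial distribution $U_0^N$ and kernels $\widehat P_t(x\mid y)=\Gamma_{t+1}^N(y,x)/U_t^N(y)$. The source paper uses this chain for accumulating traces in its Lemma 10. Its mean-field critic $w^{MF}$ is the learner of the representative agent's law $Q^{MF}$ (Eq. D.196 there).

**Lemma 1.** *With rewards $r_t^N$, the $Q^D$-learner is $w^D$ and the $Q^C$-learner is $w^C$. They have the same $C_t$, $A_t$ and path functions $e_t$. Moreover, $\widehat m_t(x)=Q^C[e_t\mathbf 1_{\{X_t=x\}}]$.*

### 3.2 THE RELINKING INEQUALITY

Let $\mathcal G$ be generated by $\Xi$, the initial states, and $\Gamma_1^N,\dots,\Gamma_T^N$. Put $\mathcal G_t=\mathcal G\vee\mathcal F_t$ and $\nu=Q^D-Q^C$.

**Theorem 1 (Relinking).** *Assume A1, and let $F$ be a $\mathcal G$-measurable vector-valued function of the path. Then*

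$$\mathbb E\big[\|\nu[F]\|^2\mid\mathcal G\big]\le\frac2N\,Q^C\big[\|F-Q^C[F]\|^2\big]\le\frac2N\,Q^C[\|F\|^2].\tag{5}$$

*If $F$ depends only on $(X_s,\dots,X_T)$, then $\mathbb E[\nu[F]\mid\mathcal G_s]=0$.*

**Theorem 2 (Credit-Mass Gap).** *Assume A1, A2 and $\alpha\le2$. Let $m_t^{\rm priv}(x)=N^{-1}\sum_ie_t^i\mathbf 1_{\{X_t^i=x\}}$. Then*

$$\max_{t\le T}\,\mathbb E\sum_x\|\widehat m_t(x)-m_t^{\rm priv}(x)\|\le\beta H\sqrt{2S/N}.$$

The corresponding bound in the source paper is at least $2\beta H^2S/\sqrt N$. Appendix B proves Lemma 1 and both theorems.

### 3.3 THEORETICAL ANALYSIS

**Parameter Level.** The following is our main result.

**Theorem 3 (Compression Error).** *Under A1–A3, for all $N,S,d$ and $T$,*

$$\max_{0\le t\le T}\mathbb E\|w_t^D-w_t^C\|^2\lesssim\frac{\alpha\beta^2H}{N}\Big(\|w_0\|^2+\alpha H\bar HT_\mu B_r^2\Big).\tag{6}$$

*The value readouts satisfy*

$$\frac1T\sum_{t<T}\mathbb E\sum_xU_t^N(x)\big((w_t^D-w_t^C)^\top\phi_t(x)\big)^2\lesssim\frac{\beta^2\bar H}{N}\Big(\frac{\|w_0\|^2}{T}+\alpha H\bar HB_r^2\Big).\tag{7}$$

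**Remark 1 (Uniformity in the horizon).** Let $\gamma<1$. Then (7) is bounded independently of $T$ without any excitation. If $\mu>0$, the right side of (6) is at most

$$\frac{\alpha\beta^2}{N(1-\beta)}\Big(\|w_0\|^2+\frac{B_r^2}{\mu(1-\gamma)^2}\Big).$$

**Theorem 4 (Matching Lower Bound).** *Let $\beta\ge1/2$ and $T\ge6$, and assume A3. There is a three-state model with independent, identically distributed agents, satisfying A2 with $B_r=1$, such that for $w_0=0$ and every $N\ge2$,*

$$\max_{t\le T}\mathbb E\|w_t^D-w_t^C\|^2\gtrsim\frac{\alpha^2H^2\bar HT}{N}.$$

*The same model satisfies $\liminf_{N\to\infty}\sqrt N\max_{t\le T}\mathbb E\|w_t^D-w_t^C\|\gtrsim\alpha H\sqrt{\bar HT}$.*

This model meets all the assumptions of the source paper's Theorem 3. Hence, in this parameter range, the best constant for the compressed–private gap that is valid in every feature dimension has order $\alpha H\sqrt{\bar HT}$. The proofs are in Appendices C–E.

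**Remark 2 (Scope).** The source paper permits any step size. Our A3 is an additional condition, and its conservative constant excludes the step sizes in that paper's experiments. We do not claim that A3 is optimal. Theorem 4 matches (6) at $\mu=0$ and $w_0=0$.

**Mean-Field Level.** We now adopt the source paper's model. The initial states are iid with law $u_0$, there is no common noise, and $P_t^N=P_t(\cdot\mid\cdot,U_t^N)$ and $r_t^N=r_t(\cdot,U_t^N)$. Rewards are bounded by $B_r$, and

$$\|P_t(\cdot\mid x,u)-P_t(\cdot\mid x,u')\|_{\rm TV}\le L_P\|u-u'\|_1,\qquad |r_t(x,u)-r_t(x,u')|\le L_r\|u-u'\|_1.$$

The mean-field flow $(u_t)$ is generated by the maps $u\mapsto\sum_xu(x)P_t(\cdot\mid x,u)$. Let $\ell$ be a common $\ell_1$-Lipschitz constant of these maps. One can always take $\ell=1+2L_P$.

**Theorem 5 (Three-Way Consistency).** *In this model, assume A2 and A3. Suppose that the mean-field analogue of $\mu_t^N$ is at least $\mu$ for $L\le t<T$, which is automatic for $\mu=0$. Then*

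$$
\begin{aligned}
&\max_{t\le T}\mathbb E\max\big\{\|w_t^D-w_t^{MF}\|,\ \|w_t^C-w_t^{MF}\|,\ \|w_t^D-w_t^C\|\big\}\\
&\qquad\lesssim\sqrt{\frac{\alpha H\mathcal E}N}+\alpha T_\mu H^{5/2}\Big(L_r+(1+L_P)(B_r+\sqrt{\mathcal E})\Big)\sqrt{\frac SN}\sum_{k=0}^T\ell^k .
\end{aligned}\tag{8}
$$

The bound is polynomial in $T$ when $\ell\le1$. It is uniform in $T$ when $\ell<1$, $\gamma<1$ and $\mu>0$. The proof is in Appendix F.

**Remark 3 (The factor $\ell^T$ is necessary).** Take $\mathcal X=\{0,1\}$ and uniform $u_0$. Let $P_t(1\mid x,u)$ be $\frac12+\ell(u(1)-\frac12)$ clipped to $[0,1]$. Take $w_0=0$, $r_t(x)=x$ and $\phi_t=\mathbf 1_{\{t=T-1\}}$. Then $w_T^C-w_T^{MF}=\alpha(U_{T-1}^N(1)-\frac12)$. By induction and the binomial central limit theorem, $\sqrt N(U_t^N(1)-\frac12)$ converges in law to a centered normal variable with variance $\frac14\sum_{k\le t}\ell^{2k}$. Any valid constant is therefore at least $\alpha\ell^{T-1}/\sqrt{2\pi}$.

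## 4 CONCLUSION

Under A3, we determined the worst-case order of the error caused by state-wise trace compression. We also gave conditions under which all three critics stay $O(N^{-1/2})$ apart on arbitrarily long horizons. The optimal step-size range and the optimal polynomial factors in (8) remain open.

## A APPENDIX ROADMAP

- Sec. B compares the two empirical path measures and proves Theorems 1 and 2.
- Sec. C establishes the energy inequality and two supporting bounds.
- Secs. D, E and F prove Theorems 3, 4 and 5, respectively.

Under A2 and $\alpha\le2$, we have $\|A_t\|\le1$. Consequently, for $t<T$, both $\|e_t\|$ and $\|\phi_t+\beta e_{t-1}\|$ are at most $H$. We abbreviate

$$\epsilon=\alpha H,\qquad g=(1-\gamma)H,\qquad \kappa=(\gamma-\beta)H=1-\beta^T-g,$$

$$\Lambda=\bar H/H=\min\{1/g,\,1+\alpha T\},\qquad\omega=\alpha g/12.$$

Assumption A3 gives $\alpha\le\epsilon\le\epsilon\sqrt\Lambda\le0.01$.

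## B PATH MEASURES AND RELINKING

**Proof of Lemma 1.** The statement for $Q^D$ restates (1). Both measures have one-time marginals $U_t^N$ and consecutive-pair marginals $\Gamma_t^N$. They therefore have the same $C_t$, $A_t$ and $e_t$.

Put $m_t(x)=Q^C[e_t\mathbf 1_{\{X_t=x\}}]$. For occupied $y$, the Markov property gives

$$Q^C[e_t\mathbf 1_{\{X_t=y,X_{t+1}=x\}}]=\Gamma_{t+1}^N(y,x)\,m_t(y)/U_t^N(y).$$

Summing over $y$ shows that $m_t$ obeys (2), so $m_t=\widehat m_t$. Multiplying by $\delta_t(y,x)$ and summing over $(y,x)$ identifies (4) with the DoubleSWEET update. □

**Proof of Theorem 1.** We identify the conditional law of the paths and then sum the variances of a martingale.

*Step 1: conditional law.* Given $\Xi$ and the initial states, an array of $N$ labeled paths has probability

$$\prod_{t<T}\prod_{y,x}P_t^N(x\mid y)^{N\Gamma_{t+1}^N(y,x)}.$$

By A1, this depends only on the counts. Given $\mathcal G$, the array is thus uniform among those with the prescribed counts and initial states.

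The number of completions of an admissible prefix is a product of multinomial coefficients that depends only on the counts. Hence, given $\mathcal G_t$, the prescribed destinations out of each state are assigned to its occupants by a uniform permutation, independently across states. In particular, each agent is a $(\mathcal G_t)$-Markov chain with kernels $\widehat P_t$.

If $F$ depends only on $(X_s,\dots,X_T)$, it follows that

$$\mathbb E[Q^D[F]\mid\mathcal G_s]=\sum_xU_s^N(x)\,Q^C[F\mid X_s=x]=Q^C[F].\tag{B.1}$$

This proves the last assertion of the theorem.

*Step 2: one permutation.* Let $\pi$ be a uniform permutation of $n\ge2$ elements, and let the vectors $h_{ij}$ satisfy $\sum_jh_{ij}=0$ for each $i$. For $i\ne i'$,

$$\mathbb E\langle h_{i\pi(i)},h_{i'\pi(i')}\rangle=-\frac1{n(n-1)}\sum_j\langle h_{ij},h_{i'j}\rangle.$$

Therefore

$$\mathbb E\Big\|\sum_ih_{i\pi(i)}\Big\|^2=\frac{\sum_{i,j}\|h_{ij}\|^2}{n-1}-\frac{\sum_j\|\sum_ih_{ij}\|^2}{n(n-1)}\le2\sum_i\mathbb E\|h_{i\pi(i)}\|^2.\tag{B.2}$$

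The resulting inequality is trivial for $n=1$.

*Step 3: summation over time.* Let $F_t=Q^C[F\mid X_0,\dots,X_t]$. Since $Q^D[F_0]=Q^C[F]$,

$$\nu[F]=\sum_{t<T}Q^D[F_{t+1}-F_t].$$

The summands are $(\mathcal G_t)$-martingale differences. Given $\mathcal G_t$, the $t$-th summand is $1/N$ times a sum of independent terms, one for each occupied state. Each has the form in Step 2, where $h_{ij}$ is the value of $F_{t+1}-F_t$ when occupant $i$ receives destination $j$. By (B.2), followed by (B.1) with $s=0$,

$$\mathbb E[\|\nu[F]\|^2\mid\mathcal G]\le\frac2N\sum_{t<T}Q^C[\|F_{t+1}-F_t\|^2]=\frac2NQ^C[\|F-F_0\|^2].$$

This implies (5). □

**Proof of Theorem 2.** The gap at $x$ is, up to sign, $\nu[(e_t-\phi_t)\mathbf 1_{\{X_t=x\}}]$, and $\|e_t-\phi_t\|\le\beta H$. By (5), its conditional second moment is at most $2\beta^2H^2U_t^N(x)/N$. Apply Jensen's inequality and $\sum_x\sqrt{U_t^N(x)}\le\sqrt S$. □

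## C AN ENERGY INEQUALITY FOR DUTCH RECURSIONS

**Explanation.** A learner, and the difference of two learners, both satisfy (4) with the reward replaced by a forcing term. In the forward view, the unforced recursion dissipates squared norm up to a small error. Keeping this dissipation removes the exponential factor.

**Formal construction.** Given $Q$, consider

$$q_{t+1}=q_t+\alpha Q[(\gamma v_{t+1}-v_t)e_t]-\alpha C_t(q_t-q_{t-1})+\alpha f_t,\qquad v_t=\chi_tq_{t-1}^\top\phi_t,\tag{C.1}$$

with $q_{-1}=q_0$. For each horizon $n\le T$, choose a *splitting*

$$f_t=\xi_t+A_t\zeta_t-\zeta_{t+1}\quad(t<n),\qquad\zeta_0=\zeta_n=0.$$

Put $\psi_t=\xi_t+\zeta_t$ and $\psi_{-1}=0$. Dependence on $n$ is suppressed. Define $a_t=\sum_{k=t}^{n-1}\beta^{k-t}(\gamma v_{k+1}-v_k)$ and, for $t<n$,

$$G_t=v_t+a_t=(\gamma-\beta)\sum_{k=t+1}^{n-1}\beta^{k-t-1}v_k+\gamma\beta^{n-1-t}v_n.\tag{C.2}$$

The coefficients in (C.2) are nonnegative and sum to at most one.

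Set $\theta_t=q_t+\alpha\beta Q[a_te_{t-1}]+\alpha\zeta_t$. Use $a_t=\gamma v_{t+1}-v_t+\beta a_{t+1}$, the trace recursion, and $C_tq_{t-1}=Q[v_t\phi_t]$ in (C.1). This gives

$$\theta_{t+1}=A_t\theta_t+\alpha Q[G_t\phi_t]+\alpha\xi_t,\qquad\theta_0=q_0,\quad\theta_n=q_n,\tag{C.3}$$

a forced version of the forward view of van Seijen & Sutton (2014).

We allow $Q$ and the forcing to be random on a finite probability space, but require $q_0$ and all $C_t$ to be nonrandom. Choose numbers $0\le\mu_t\le\lambda_{\min}(L^{-1}\sum_{s=t-L+1}^tC_s)$, and define weights and a norm by

$$\rho_t=\prod_{k<t}(1+\omega\mu_k),\qquad [h]^2=\alpha\sum_{t<n}\rho_t\,\mathbb E\,Q[\|h_t\|^2].$$

The weights are nondecreasing, and $\rho_t\le2\rho_s$ whenever $t-s\le L$. For a fixed $m\le T$, let

$$
\begin{gathered}
M=\max_{0\le n\le m}\Big(\rho_n\mathbb E\|q_n\|^2+\frac g2[v]^2+[a]^2\Big),\qquad \sigma=\max_{0\le n\le m}\Big([\xi]+\frac{[\zeta]}H\Big),\\
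J=\max_{0\le n\le m}2\alpha\sum_{t<n}\rho_t\,\mathbb E\langle q_{t-1},\xi_t-\alpha C_t\psi_{t-1}\rangle,\qquad Y=\sqrt M+\sigma.
\end{gathered}
$$

**Lemma 2 (Energy Inequality).** *Under A2 and A3,*

$$M\le2\|q_0\|^2+2J+66\epsilon\sigma^2.\tag{C.4}$$

*For every $n\le m$ and $k\ge1$, we also have $[v]^2\le2\Lambda M$ and*

$$\Big(\alpha\sum_{k\le t<n}\rho_{t-k}\,\mathbb E\|q_{t-1}-q_{t-1-k}\|^2\Big)^{1/2}\le(2\alpha k+4\epsilon)Y.\tag{C.5}$$

**Proof.** Fix $1\le n\le m$. The definition of $M$ gives $g[v]^2\le2M$. Since $|v_t|\le\|q_{t-1}\|$, it also gives $[v]^2\le2\alpha TM$. Thus $[v]^2\le2\Lambda M$.

*Step 1: distance between the two views.* Put $b_t=\theta_t-q_{t-1}$ and $p_t=(\theta_{t+1}-\theta_t)/\alpha$. By (C.3) and the definition of $\theta_t$,

$$p_t=Q[a_t\phi_t]-C_tb_t+\xi_t,\qquad b_t=b_t'+\alpha\psi_{t-1},$$

where $b_0'=0$ and

$$b_{t+1}'=\alpha Q[a_t(\phi_t+\beta e_{t-1})]-\alpha C_tb_t.$$

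Shifting the index by one costs at most a factor $\sqrt2$ in $[\cdot]$. Hence $[b]\le\sqrt2(\epsilon Y+\alpha[b])$, and it follows that

$$[b]\le2\epsilon Y,\qquad[p]\le2Y,\qquad[b']\le2\epsilon(\sqrt M+2\alpha\sigma).\tag{C.6}$$

The identity $q_{t-1}-q_{t-1-k}=\alpha\sum_{j=t-k}^{t-1}p_j-b_t+b_{t-k}$ now gives (C.5).

*Step 2: dissipation.* Substitute $\theta_t=q_{t-1}+b_t$ and use $2v_ta_t=G_t^2-v_t^2-a_t^2$ to obtain

$$
\begin{aligned}
\frac{\|\theta_{t+1}\|^2-\|\theta_t\|^2}{\alpha}={}&Q[G_t^2-v_t^2-a_t^2]+2\langle q_{t-1},\xi_t-\alpha C_t\psi_{t-1}\rangle\\
&-2\langle Q[v_t\phi_t],b_t'\rangle+2\langle b_t,p_t\rangle+\alpha\|p_t\|^2.
\end{aligned}
$$

Jensen's inequality in (C.2) and monotonicity of the weights give

$$[G]^2\le\kappa[v]^2+\epsilon\rho_{n-1}\mathbb E\|q_{n-1}\|^2\le(1-g)[v]^2+\epsilon M.$$

By (C.6) and $\epsilon\sqrt\Lambda\le0.01$,

$$2[v][b']\le0.06(M+2\alpha\sigma\sqrt M)\le0.07M+\epsilon\sigma^2,\qquad 2[b][p]+\alpha[p]^2\le12\epsilon Y^2.$$

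Consequently,

$$\sum_{t<n}\rho_t\mathbb E\big(\|\theta_{t+1}\|^2-\|\theta_t\|^2\big)\le-g[v]^2-[a]^2+J+0.08M+\epsilon\sigma^2+12\epsilon Y^2.\tag{C.7}$$

*Step 3: growth of the weights.* For $0\le s\le t$,

$$\|C_s^{1/2}\theta_{t+1}\|\le Q[v_s^2]^{1/2}+\|b_s\|+\alpha\sum_{j=s}^t\|p_j\|.$$

Squaring and averaging over the excitation window yields

$$\mu_t\|\theta_{t+1}\|^2\le\frac3L\sum_{s=t-L+1}^t\big(Q[v_s^2]+\|b_s\|^2+\alpha^2L^2\|p_s\|^2\big).$$

Using $\rho_t\le2\rho_s$ within a window and $\alpha L^2\le1$, we get

$$\sum_{t<n}(\rho_{t+1}-\rho_t)\mathbb E\|\theta_{t+1}\|^2\le\frac g2\big([v]^2+[b]^2+\alpha[p]^2\big)\le\frac g2[v]^2+4\epsilon Y^2.\tag{C.8}$$

*Step 4: absorption.* The left sides of (C.7) and (C.8) sum to $\rho_n\mathbb E\|q_n\|^2-\|q_0\|^2$. Add the two bounds, use $Y^2\le2M+2\sigma^2$, and maximize over $n$. The case $n=0$ is covered because $J\ge0$. We obtain

$$M\le\|q_0\|^2+J+0.4M+33\epsilon\sigma^2,$$

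which proves (C.4). □

For a $Q$-learner and a horizon $n$, define its λ-return error and its energy budget by

$$\Delta_t=\sum_{k=t}^{n-1}\beta^{k-t}\delta_k,\qquad\mathcal E_m=\|w_0\|^2+\alpha H\bar HB_r^2\sum_{t<m}\rho_t.$$

**Lemma 3 (Pathwise Bound).** *Under A2 and A3, for every fixed $Q$ and $n\le m$, we have $\rho_n\|w_n\|^2+[\Delta]^2\lesssim\mathcal E_m$.*

**Proof.** The learner solves (C.1) with $f_t=Q[r_te_t]$. Put $\bar r_t=\sum_{k=t}^{n-1}\beta^{k-t}r_k$. Since $r_t=\bar r_t-\beta\bar r_{t+1}$, a splitting is

$$\xi_t=Q[\bar r_t\phi_t],\qquad\zeta_t=\beta Q[\bar r_te_{t-1}].\tag{C.9}$$

Let $R^2=\alpha H^2B_r^2\sum_{t<m}\rho_t$. Then $[\bar r]\le R$ and $\sigma\le2R$. Moreover, $\langle q_{t-1},\xi_t\rangle=Q[v_t\bar r_t]$, $\|C_tq_{t-1}\|\le Q[v_t^2]^{1/2}$, and $\|\psi_t\|\le H^2B_r$. Hence $J\le3\sqrt{2\Lambda M}\,R$.

Lemma 2 now gives $M\lesssim\|w_0\|^2+\Lambda R^2=\mathcal E_m$. Finally, $\Delta_t=a_t+\bar r_t$. □

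**Lemma 4 (Forgetting).** *With $\mu_t=\mu_t^N$, condition (3) implies*

$$\sum_{t<m}\mathbb E[\rho_t/\rho_m]\le\sum_{t<m}\big(\mathbb E[\rho_t/\rho_m]\big)^{1/2}\lesssim T_\mu.$$

**Proof.** Since $L\omega\le1$, we have $(1+\omega\mu_k^N)^{-L}\le1-L\omega\mu_k^N/2$. For $k\ge L$, the conditional mean of this quantity given $\mathcal F_{k-L}$ is at most $e^{-L\omega\mu/2}$.

Group the factors of $\rho_t/\rho_m$ by their index modulo $L$. Apply Hölder's inequality across the groups and successive conditioning within each group. This gives

$$\mathbb E[\rho_t/\rho_m]\le\min\{1,\,e^{-\omega\mu(m-t-L)/2}\}.$$

Take square roots and sum over $t$. □

## D PROOF OF THE COMPRESSION BOUND (THEOREM 3)

**Explanation.** Given $\mathcal G$, the compressed critic is nonrandom. The forcing in the critic gap is then a relinking error, controlled by Theorem 1. Its conditional centering makes the cross term $J$ small.

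**Proof.** Fix $m\le T$. In Steps 1 and 2, expectations are conditional on $\mathcal G$. We take either $\mu_t=\mu_t^N$ or $\mu_t\equiv0$. Then $C_t$ and $\rho_t$ are nonrandom, so Lemma 2 applies.

*Step 1: the forcing.* Let $\delta_t$ and $\Delta_t$ be those of $w^C$. By Lemma 1, $q=w^D-w^C$ solves (C.1) with $Q=Q^D$, $q_0=0$ and $f_t=\nu[\delta_te_t]$. Choose the splitting

$$\xi_t=\nu[\Delta_t\phi_t],\qquad\zeta_t=\beta\nu[\Delta_te_{t-1}].\tag{D.1}$$

The two measures have the same consecutive-pair marginals. Thus $\nu[\delta_t\phi_t]=0$, and $\xi_t=\beta\nu[\Delta_{t+1}\phi_t]$. By (5),

$$\mathbb E\|\xi_t\|^2\le\frac{2\beta^2}NQ^C[\Delta_{t+1}^2],\qquad\mathbb E\|\zeta_t\|^2\le\frac{2\beta^2H^2}NQ^C[\Delta_t^2].$$

Since $\Delta_n=0$, Lemma 3 for $Q^C$ gives $\sigma\lesssim\sigma_*:=\beta\sqrt{\mathcal E_m/N}$.

*Step 2: the cross term.* The vector $q_t$ is $\mathcal G_t$-measurable, and $\mathbb E[\xi_t\mid\mathcal G_t]=0$ by Theorem 1. So $\xi_t$ contributes nothing to $J$.

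Expanding the trace gives

$$\psi_{t-1}=\sum_{k=0}^{t-1}\beta^kZ_{t,k},\qquad Z_{t,k}=A_{t-2}\cdots A_{t-k}\,\nu[\Delta_{t-1}\phi_{t-1-k}],$$

where the matrix product is $I$ for $k\le1$. Theorem 1 gives

$$\mathbb E[Z_{t,k}\mid\mathcal G_{t-1-k}]=0,\qquad\mathbb E\|Z_{t,k}\|^2\le\frac2NQ^C[\Delta_{t-1}^2].$$

It follows that

$$\mathbb E\langle q_{t-1},C_t\psi_{t-1}\rangle=\sum_{k=1}^{t-1}\beta^k\,\mathbb E\langle q_{t-1}-q_{t-1-k},C_tZ_{t,k}\rangle.$$

Use $\rho_t\le(1+\omega)^{(k+1)/2}\sqrt{\rho_{t-k}\rho_{t-1}}$ and apply Cauchy–Schwarz in $t$. By (C.5) and Lemma 3,

$$J\lesssim\alpha Y\sqrt{\mathcal E_m/N}\,\sum_{k=1}^T\beta^k(1+\omega)^{(k+1)/2}(\alpha k+\epsilon).$$

Since $\omega\le1-\beta$, we have $\beta(1+\omega)\le1$. Therefore $\beta^k(1+\omega)^{(k+1)/2}\le2\beta\cdot\beta^{(k-1)/2}$. Also,

$$\sum_{k=1}^T\beta^{(k-1)/2}\le2H,\qquad\sum_{k=1}^Tk\beta^{(k-1)/2}\le4H^2.$$

Hence $J\lesssim\epsilon^2\sigma_*(\sqrt M+\sigma_*)$, and (C.4) yields

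$$M\lesssim\epsilon\sigma_*^2=\alpha\beta^2H\mathcal E_m/N.\tag{D.2}$$

*Step 3: parameters.* Take $\mu_t=\mu_t^N$. Then $\mathbb E[\|q_m\|^2\mid\mathcal G]\le M/\rho_m$, and Lemma 4 gives $\mathbb E[\mathcal E_m/\rho_m]\lesssim\mathcal E$. This proves (6).

*Step 4: readouts.* Take $\mu_t\equiv0$ and $m=n=T$. For $t<T-1$, use $\|C_t^{1/2}q_t\|\le Q^D[v_t^2]^{1/2}+\|q_t-q_{t-1}\|$ and (C.5) with $k=1$. Bound the term $t=T-1$ directly by $M$. Then

$$\alpha\sum_{t<T}\mathbb E[q_t^\top C_tq_t\mid\mathcal G]\lesssim\Lambda M+\epsilon^2Y^2\lesssim\Lambda\epsilon\sigma_*^2.$$

Dividing by $\alpha T$ proves (7). □

## E PROOF OF THE LOWER BOUND (THEOREM 4)

**Explanation.** Agents repeatedly meet at one state and draw fresh signs, a bottleneck of the kind studied by Cheikhi & Russo (2023). Compression erases the empirical correlations between successive signs. When $\bar H$ is comparable to $H$, the rewards expose these correlations. Otherwise we first make the critic large, so that its own predictions expose them.

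**Formal construction.** Let $\mathcal X=\{-1,0,1\}$ and $h=\lceil H/8\rceil\le H$. For $\beta\ge1/2$ we have $\beta^H\ge1/4$, and hence $\beta^{2h}\ge1/6$. Also $(1-\alpha)^h\ge0.99$.

For integers $n_0$ and $K$ chosen below, put $n=n_0+K(h+1)$. For $1\le j\le K$, let $\mathcal B_j$ consist of the $h$ times strictly between $n_0+(j-1)(h+1)$ and $n_0+j(h+1)$. Throughout $\mathcal B_j$, agent $i$ occupies an independent uniform sign $s_j^i$. At all other times it occupies state $0$. Features and rewards not specified below are zero.

**Proof.** *Step 1: the leading term.* Put $\Pi_t=A_{n-1}\cdots A_{t+1}$. Equations (C.3) and (D.1) give, for $q=w^D-w^C$,

$$q_n=\alpha\nu[F]+\alpha\sum_{t<n}\Pi_tQ^D[G_t\phi_t],\qquad F=\sum_{t<n}\Pi_t\Delta_t\phi_t.\tag{E.1}$$

In both models below, features and rewards are affine in the signs. So $F$ is a polynomial of degree at most two in the signs, with $\mathcal G$-measurable coefficients. Write $c_{jk}$ for the coefficient of $s_js_k$, $j<k$.

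Under $Q^C$, the signs are independent with their empirical means $\bar s_j$. Therefore

$$\nu[F]=\sum_{j<k}c_{jk}\Sigma_{jk},\qquad\Sigma_{jk}=\frac1N\sum_i(s_j^i-\bar s_j)(s_k^i-\bar s_k).$$

Given $\mathcal G$, the sign vectors are independently and uniformly permuted. Distinct $\Sigma_{jk}$ are conditionally orthogonal, as one sees by averaging over a sign vector that appears in only one of them. The identity in (B.2) gives

$$\mathbb E[\Sigma_{jk}^2\mid\mathcal G]=\frac{(1-\bar s_j^2)(1-\bar s_k^2)}{N-1},\qquad\mathbb E\Sigma_{jk}^2=\frac{N-1}{N^2}\ge\frac1{2N}.$$

Thus, if $\|c_{j,j+1}\|\ge c_*$ surely for $K_*$ fixed values of $j$, then

$$\mathbb E\|\alpha\nu[F]\|^2\ge\frac{\alpha^2K_*c_*^2}{2N}.\tag{E.2}$$

We will arrange that $K_*c_*^2\gtrsim H^2\bar HT$.

*Step 2: the case $\bar H\le4H$.* Take $n_0=0$ and $d=K=\lfloor T/(h+1)\rfloor\ge2$. Let $\iota_j$ be the $j$-th coordinate vector. On each odd block $\mathcal B_j$, set $\phi_t(x)=x\iota_j$. On even blocks, set $r_t(x)=x$.

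For odd $j$, coordinate $j$ of either critic is zero on entering $\mathcal B_j$. By induction, $\delta_t=0$ and this coordinate remains zero while $t,t+1\in\mathcal B_j$. So all predictions $w_{t-1}^\top\phi_t$ vanish, and (E.1) reduces to $q_n=\alpha\nu[F]$.

For odd $j<K$,

$$\|c_{j,j+1}\|=\sum_{t\in\mathcal B_j}\sum_{k\in\mathcal B_{j+1}}(1-\alpha)^{\max\mathcal B_j-t}\beta^{k-t}\ge h^2/7.$$

There are $\lfloor K/2\rfloor\gtrsim T/h$ such indices. Hence $K_*c_*^2\gtrsim H^3T\gtrsim H^2\bar HT$.

*Step 3: growing the critic when $\bar H>4H$.* In this case $g<1/4$ and $\alpha T>3$, so $T>300H$. Since $\beta^T\le H/T$, we get $\kappa\ge1/2$. Take $d=1$ and

$$\tau=\min\{1,(\alpha gT)^{-1/2}\},\qquad W_*=\alpha\tau HT/200.$$

Give state $0$ feature $\tau$ for $t\le n_0$ and reward $1$ for $t<n_0$. Up to time $n_0$, both learners follow the deterministic recursion

$$w_{t+1}-w_t=\alpha\tau\bar e_t\big(1-(1-\gamma)\tau w_t\big)+\alpha\tau^2(\bar e_t-1)(w_t-w_{t-1}),$$

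where $\bar e_t=\sum_{k=0}^t\beta^k(1-\alpha\tau^2)^k\ge1$. Define $n_0$ as the first time this recursion reaches $W_*$.

We have $(1-\gamma)\tau W_*\le1/2$, and $\bar e_t\ge h/3\ge H/24$ for $t\ge h$. Before $n_0$, the increments are therefore nonnegative, and from time $h$ on they are at least $\alpha\tau H/48$. Hence $n_0\le h+\lceil T/4\rceil\le T/2$. With $W=w_{n_0}$, we have $0\le w_t\le W$ for $t\le n_0$, and

$$W^2\ge W_*^2\gtrsim\alpha HT\min\{\alpha HT,(1-\gamma)^{-1}\}\gtrsim\alpha H\bar HT.\tag{E.3}$$

*Step 4: exposing the correlations when $\bar H>4H$.* Take $K=\lfloor1/(8\alpha(h+1))\rfloor\ge6$, and set $\phi_t(x)=x$ on all blocks. Then $\alpha(n-n_0)\le1/8$ and $n\le T$.

We claim that $|w_k^C-W|\le W/2$ for $n_0\le k\le n$. Suppose this holds before time $k$. Apply (C.3) to $w^C$ with horizon $k$ and splitting (C.9). Rewards vanish from time $n_0$ on, so $|\theta_{n_0}-W|\le3\epsilon W$. For $t\ge n_0$, we also have $|G_t|\le3W/2$ and $\xi_t=0$. Unrolling (C.3) from $n_0$ gives

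$$|w_k^C-W|\le\big(\tfrac18+0.03+\tfrac3{16}\big)W<W/2,$$

which proves the claim.

Since $\gamma-\beta\ge1/(2H)$ and $\Pi_t\ge7/8$ on the blocks, every $j<K$ satisfies

$$c_{j,j+1}=\sum_{t\in\mathcal B_j}\sum_{k\in\mathcal B_{j+1}}\Pi_t(\gamma-\beta)\beta^{k-t-1}w_{k-1}^C\gtrsim HW.$$

As $K-1\gtrsim1/(\alpha H)$, (E.3) gives $K_*c_*^2\gtrsim H^2\bar HT$.

It remains to bound the last term in (E.1). For the difference $q$, we have $v_n=0$, and $q_t=0$ for $t\le n_0$. By (C.2), that term has absolute value at most $\alpha\sum_{t=n_0}^{n-1}|q_t|$.

*Step 5: conclusion.* In both cases, Minkowski's inequality now gives

$$\|\alpha\nu[F]\|_{L^p}\le\tfrac98\max_t\|q_t\|_{L^p},\qquad p=1,2.$$

With $p=2$, (E.2) proves the first assertion.

As $N\to\infty$, the variables $\sqrt N\Sigma_{jk}$ converge jointly to independent standard normals, because the products $s_js_k$ are centered and orthonormal. The coefficients $c_{jk}$ are polynomials in $\bar s_1,\dots,\bar s_K$, so they converge in probability to constants obeying the same lower bounds. Hence $\sqrt N\alpha\nu[F]$ converges in law to a centered Gaussian vector $Z$ with $\mathbb E\|Z\|^2\gtrsim\alpha^2H^2\bar HT$.

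Since $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, Hölder's inequality gives $\mathbb E\|Z\|\ge(\mathbb E\|Z\|^2/3)^{1/2}$. The portmanteau theorem and the case $p=1$ prove the second assertion. □

## F PROOF OF MEAN-FIELD CONSISTENCY (THEOREM 5)

**Explanation.** We treat the difference between the empirical and mean-field laws as a forcing term. Lemma 2 transfers its size to the critic without exponential amplification.

**Proof.** *Step 1: population error.* Put $\eta_t=\|U_t^N-u_t\|_1$ and $\eta=\sqrt{S/N}\sum_{k=0}^T\ell^k$. At each step, including initialization, the conditional variances of the $S$ empirical frequencies sum to at most $1/N$. Hence

$$\|\eta_0\|_{L^2}\le\sqrt{S/N},\qquad\|\eta_{t+1}\|_{L^2}\le\ell\|\eta_t\|_{L^2}+\sqrt{S/N}.$$

It follows that $\|\eta_t\|_{L^2}\le\eta$ for all $t$.

*Step 2: path functionals.* Let $F$ be a nonrandom function of $(X_s,\dots,X_{s+j})$, with $j\ge1$ and $\|F\|\le1$. Obtain $F_k$ by integrating out the coordinates after time $k$ with the mean-field kernels. Then

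$$(Q^D-Q^{MF})[F]=(U_s^N-u_s)[F_s]+\sum_{k=s}^{s+j-1}Q^D[F_{k+1}-F_k].$$

Given $\mathcal F_k$, the $k$-th summand has a mean of norm at most $2L_P\eta_k$. By conditional independence, its fluctuation about that mean has $L^2$ norm at most $N^{-1/2}\le\eta$. Therefore

$$\big\|(Q^D-Q^{MF})[F]\big\|_{L^2}\le2j(1+L_P)\eta.\tag{F.1}$$

*Step 3: the forcing.* The difference $q=w^D-w^{MF}$ solves (C.1) with $Q=Q^D$, $q_0=0$ and

$$
\begin{aligned}
f_t={}&Q^D[(r_t^N-r_t^{MF})e_t]+Q^D[\delta_t^{MF}(e_t-e_t^{MF})]\\
&+(Q^D-Q^{MF})[\delta_t^{MF}e_t^{MF}]-(C_t^N-C_t^{MF})(w_t^{MF}-w_{t-1}^{MF}).
\end{aligned}
$$

Lemmas 3 and 4, applied to the deterministic mean-field matrices, give $\max_t\|w_t^{MF}\|\lesssim\sqrt{\mathcal E}$. So $|\delta_t^{MF}|\lesssim B:=B_r+\sqrt{\mathcal E}$. We bound the four terms in $L^2$.

- The first is at most $HL_r\eta$.
- Since $\|C_t^N-C_t^{MF}\|\le\eta_t$, every path satisfies $\|e_t-e_t^{MF}\|\le\alpha H\sum_{k\le t}\beta^{t-k}\eta_k$. The second term is thus $\lesssim BH\eta$.
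- For the third, expand $e_t^{MF}$ and apply (F.1) to each summand. Since $\sum_{j=1}^Tj\beta^{j-1}\le H^2$, the result is $\lesssim(1+L_P)BH^2\eta$.
- The fourth is $\lesssim B\eta$.

Together these give

$$\|f_t\|_{L^2}\lesssim H^2\big(L_r+(1+L_P)B\big)\eta.\tag{F.2}$$

*Step 4: transfer to the critic.* Apply Lemma 2 to each realization separately, with $\xi=f$, $\zeta=0$ and $\mu_t=\mu_t^N$. Put $V=\alpha\sum_{t<m}\sqrt{\rho_t}\,\|f_t\|$. Then $J\lesssim\sqrt M\,V$ and $\epsilon\sigma^2\le HV^2$, so $M\lesssim HV^2$. Consequently,

$$\|q_m\|\lesssim\alpha\sqrt H\sum_{t<m}\sqrt{\rho_t/\rho_m}\,\|f_t\|.$$

Take expectations, and use Cauchy–Schwarz, Lemma 4 and (F.2). This bounds $\mathbb E\|w_m^D-w_m^{MF}\|$ by a constant times the second term of (8).

Each of the three pairwise distances is at most $\|w_m^D-w_m^{MF}\|+\|w_m^D-w_m^C\|$. Theorem 3 bounds the expectation of the last summand and completes the proof. □
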